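# A DIRECT PROOF OF DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Eisenberg [4] extended the duality theorem of linear programming to objective functions which are continuous, positively homogeneous, and concave and convex respectively, under a regularity condition ($A_2$ below). We give a short proof of his theorem with exactly his assumptions. It uses no separation theorem and no supports or conjugates, and it takes for granted only the elementary properties of continuous functions on compact sets.

Let $A$ be a real $m\times n$ matrix and let $\phi:R^m_+\to R$, $\psi:R^n_+\to R$ be given.\* The two feasibility sets are

$$
\text{(1)}\qquad
\begin{aligned}
X&=\{x\in R^m_+ \mid xAy\le\psi(y)\ \text{ for all } y\in R^n_+\},\\
Y&=\{y\in R^n_+ \mid xAy\ge\phi(x)\ \text{ for all } x\in R^m_+\}.
\end{aligned}
$$

When $\phi(x)=bx$ and $\psi(y)=ay$, the constraints reduce to $xA\le a$ and $Ay\ge b$, those of a pair of dual linear programs. The conclusion sought is that

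$$
\text{(2)}\qquad \max_{x\in X}\phi(x)\ \text{ and }\ \min_{y\in Y}\psi(y)\ \text{ are both attained and have the same value.}
$$

By (1), $\phi(x)\le xAy\le\psi(y)$ whenever $x\in X$ and $y\in Y$. To prove (2) it therefore suffices to find $x_0,y_0$ with

$$
\text{(3)}\qquad x_0\in X,\qquad y_0\in Y,\qquad \psi(y_0)\le\phi(x_0).
$$

---

\* $R^m_+$ is the non-negative orthant of $R^m$, inequalities between vectors are componentwise, and transposes are not marked. We write $\|v\|$ for the Euclidean norm, $e$ for a vector of ones, and $\Delta_N=\{u\in R^N_+\mid eu=1\}$. Positive homogeneity of $f$ means $f(\lambda x)=\lambda f(x)$ for all $\lambda\ge0$; in particular $f(0)=0$.

---

**Assumption $A_1$.** The functions $\phi$ and $\psi$ are continuous and positively homogeneous, $\phi$ is concave, and $\psi$ is convex.

An example in [4] shows that under $A_1$ alone the maximum in (2) may fail to be attained, even though neither $X$ nor $Y$ is empty. The additional hypothesis introduced there is:

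**Assumption $A_2$.**

i) $\phi(x)<0$ for every non-zero $x\in R^m_+$ with $xA\le0$.

ii) $\psi(y)>0$ for every non-zero $y\in R^n_+$ with $Ay\ge0$.

The proof in [4] passes to the sets of linear supports of $\phi$ and $\psi$. It applies the theorem of Fan, Glicksberg and Hoffman [5] once to recover the functions from their supports, and again to obtain multipliers. The theorem can also be derived from Rockafellar's duality theory for conjugate functions [11]; for later work on homogeneous programs see [12] and [10].

We work instead with $\phi$ and $\psi$ themselves, placing them in the symmetric game which Dantzig [3] used for linear programs, following an idea he attributes to Tucker (see [6] for a semidefinite version). The fact needed about this game is the following lemma. Its statement is a known case of the minimax theorem, but we prove it directly.

**Lemma 1.** Let $\Delta=\Delta_N$, and let $F(u,v)$ be continuous on $\Delta\times\Delta$, convex in $u$ and concave in $v$, with $F(v,v)=0$ for all $v$. Then there is a $u_0\in\Delta$ such that $F(u_0,v)\le0$ for all $v\in\Delta$.

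**Proof.** The quotient $F(u,v)/\|v\|^2$ is uniformly continuous on $\Delta\times\Delta$, so the minimum

$$
\mu=\min_{u\in\Delta}\ \max_{v\in\Delta}\ \frac{F(u,v)}{\|v\|^2}
$$

is attained at some $u_0$. We must show that $\mu\le0$. Suppose $\mu>0$, and put $G(u,v)=F(u,v)-\mu\|v\|^2$.

The function $G(u_0,\cdot)$ has maximum $0$ and is strictly concave. Hence it vanishes at a single point $w$ and is negative elsewhere. Since $G(w,w)=-\mu\|w\|^2<0$, the compact set

$$
C=\{v\in\Delta\mid G(w,v)\ge0\}
$$

does not contain $w$. So there is a $\delta>0$ with $G(u_0,v)\le-\delta$ for all $v\in C$. Choose $t>0$ so small that $tG(w,v)<\delta$ for all $v\in\Delta$. Then

$$
G(u_0,v)+tG(w,v)<0\qquad\text{for all } v\in\Delta,
$$

on $C$ by the choice of $t$, and off $C$ because there the first term is non-positive and the second is negative. By convexity in the first variable, the point $u_1=(u_0+tw)/(1+t)$ of $\Delta$ satisfies $G(u_1,v)<0$ for all $v\in\Delta$. Thus $\max_v F(u_1,v)/\|v\|^2<\mu$, contrary to the definition of $\mu$. q.e.d.

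**Theorem 1** (Eisenberg). Assumptions $A_1$ and $A_2$ together imply (2).

**Proof.** For $u=(x,y,\tau)$ and $v=(x',y',\tau')$ in $R^m_+\times R^n_+\times R_+$, let

$$
F(u,v)=\big[xAy'-\tau\psi(y')\big]+\big[\tau\phi(x')-x'Ay\big]+\tau'\big[\psi(y)-\phi(x)\big].
$$

As a function of $u$, the first two terms are linear and the third is convex. Also $F(v,u)=-F(u,v)$, so $F$ is concave in $v$ and $F(v,v)=0$. Since $F$ is continuous, Lemma 1 gives a point $u=(x,y,\tau)\in\Delta_{m+n+1}$ with $F(u,v)\le0$ for all $v\in\Delta_{m+n+1}$, and hence, by homogeneity, for all $v\ge0$. Taking $v=(0,y',0)$, $(x',0,0)$ and $(0,0,1)$ in turn, we obtain

$$
\text{(4)}\qquad
\begin{aligned}
xAy'&\le\tau\psi(y')&&\text{for all } y'\in R^n_+,\\
x'Ay&\ge\tau\phi(x')&&\text{for all } x'\in R^m_+,\\
\psi(y)&\le\phi(x).
\end{aligned}
$$

If $\tau=0$, then $xA\le0$, $Ay\ge0$ and $(x,y)\ne0$. By $A_2$ we then have $\phi(x)\le0\le\psi(y)$ with at least one inequality strict, which contradicts the last line of (4). So $\tau>0$, and dividing (4) by $\tau$ shows that $x_0=x/\tau$ and $y_0=y/\tau$ satisfy (3). q.e.d.

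This completes the proof of the main theorem. The second theorem of [4], in which half of $A_2$ is replaced by the existence of one optimum, follows from it by a perturbation.

**Theorem 2** (Eisenberg). Under $A_1$, each of the following implies (2):

I) $A_2$(ii) holds and $\phi$ attains a maximum on $X$.

II) $A_2$(i) holds and $\psi$ attains a minimum on $Y$.

**Proof.** Replacing $(A,\phi,\psi)$ by $(-A^T,-\psi,-\phi)$ interchanges $X$ with $Y$ and (I) with (II), so we need only treat (I). Let $x_0$ maximize $\phi$ on $X$. If $x\ge0$ and $xA\le0$, then $x_0+x\in X$, so by concavity and homogeneity

$$
\phi(x_0)+\phi(x)\le\phi(x_0+x)\le\phi(x_0),
$$

that is, $\phi(x)\le0$. Hence for each $\varepsilon>0$, assumptions $A_1$ and $A_2$ hold with $\phi(x)-\varepsilon\,ex$ in place of $\phi(x)$. This change leaves $X$ as it was, and Theorem 1 yields $y_\varepsilon\in R^n_+$ with

$$
xAy_\varepsilon\ge\phi(x)-\varepsilon\,ex\quad\text{for all } x\in R^m_+,\qquad \psi(y_\varepsilon)\le\phi(x_0).
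$$

Divide these inequalities by $1+ey_\varepsilon$, and let $\varepsilon\to0$ along a sequence for which $(y_\varepsilon,1)/(1+ey_\varepsilon)$ converges to a point $(y,\tau)\in\Delta_{n+1}$. We get

$$
xAy\ge\tau\phi(x)\quad\text{for all } x\in R^m_+,\qquad \psi(y)\le\tau\phi(x_0).
$$

If $\tau=0$, then $y\neq0$, $Ay\ge0$ and $\psi(y)\le0$, which $A_2$(ii) forbids. So $\tau>0$, and $x_0$ and $y_0=y/\tau$ satisfy (3). q.e.d.

Theorems 3, 4 and 5 of [4], which replace $A_2$ by closedness hypotheses, are not treated here.

We close with the sources of the argument. The exclusion of $\tau=0$ in Theorem 1 is the same step as the exclusion of a zero multiplier in [4]. The devices in Lemma 1 also have precedents. Loomis [8] improves an extremal strategy by mixing in a little of another, and strict convexity is used to make a best reply unique by Bohnenblust, Karlin and Shapley [1] and in Karlin's proof of the minimax theorem [7]. The latter proof adds a small strictly convex term and afterwards removes it by a passage to the limit. A different elementary proof, due to Nikaidô [9] and recently simplified by Calder [2], minimizes the integral of the squared positive part of a skew-symmetric function and computes its first variation.

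What we have added is the way these devices are combined. Because the violation $F(u,v)$ is measured in units of $\|v\|^2$, the supposition $\mu>0$ itself supplies the strict concavity. The proof of Theorem 1 thus has no perturbation to remove and no integral or derivative to compute, and one minimization over a simplex produces both optimal solutions.
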